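\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\hS}{\hat\Sigma}

\title{The Accuracy of Sparse PCA for Misspecified Phase Retrieval:\\ Lower Bounds and a Non-Monotone Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of an $s$-sparse unit vector in $\R^n$ from $m$ Gaussian measurements passed through an unknown subexponential link that is positively correlated with the square. The estimator is the leading eigenvector of the Sparse PCA semidefinite program with $\ell_1$ radius $s$. Tan proved that it reaches accuracy $\epsilon$ with $s^2/\epsilon^4$ samples, up to logarithms. We improve this to $s^2/\epsilon^2+s/\epsilon^4$ and show that a guarantee valid in all dimensions needs both terms. For the quadratic link, with $m\gtrsim s^2\log(mn)$ and $s\gtrsim\log^4(mn)$, we determine the worst-case mean squared error up to logarithms. It is $s^2/m+1/\sqrt m$ when $n\gtrsim m$, and $\min\{n/m,\sqrt{s/m}\}$ when $s\lesssim n\lesssim m/\log(mn)$. In particular, more data can make the estimator polynomially worse. For $s\approx n^{1/4}$ and any signal with $\ell_1$ norm at most $0.9\sqrt s$, raising $m$ from $n/\log n$ to $n\log^2n$ raises the squared error from at most $n^{-1/2+o(1)}$ to at least $n^{-3/8-o(1)}$, with high probability.
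\end{abstract}

\section{Introduction}

\subsection{Misspecified phase retrieval and Sparse PCA}

Let $x\in\R^n$ be an $s$-sparse unit vector. In misspecified phase retrieval we observe independent standard Gaussian vectors $a_1,\dots,a_m$ and the numbers
\[
y_i=f(\ip{a_i,x}),\qquad i=1,\dots,m.
\]
The link $f$ is unknown and may be random. If it is positively correlated with the square, then
\begin{equation}\label{eq:hS}
\hS=\frac1m\sum_{i=1}^m y_i(a_ia_i^T-I)
\end{equation}
has expectation $\mu xx^T$ for some $\mu>0$, so $x$ can be estimated by Sparse PCA.

Neykov, Wang and Liu \cite{NWL} applied the semidefinite relaxation of \cite{dEJL} to $\hS$, and refined the result with a second convex program. Once $m\gtrsim s^2\log n$, their error is of order $\sqrt{s\log n/m}$. A nonconvex method with optimal accuracy is given in \cite{YYF}. Tan \cite{Tan} showed that the relaxation alone, in its constrained form, reaches accuracy $\epsilon$ with $s^2/\epsilon^4$ samples, up to logarithms. The one-stage and two-stage guarantees therefore agree at constant accuracy and separate as $\epsilon\to0$. We ask how much of this gap is due to the estimator and how much to its analysis.

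\subsection{Earlier bounds for the semidefinite relaxation}

If the $\ell_1$ constraint is replaced by a penalty at the noise level, the squared error is $O(s^2\log n/m)$ \cite{VCLR,WBS}. The bound in \cite{Tan} for the constrained form is the square root of this. The recent treatment in \cite[Appendix B]{KSTZ} also obtains a weaker dependence on the accuracy for the constrained form. We know of no earlier result deciding whether this loss is real.

The lower bounds of Krauthgamer, Nadler and Vilenchik \cite{KNV} and of Ma and Wigderson \cite{MW} concern relaxations in the spiked covariance model when $m$ is below $s^2$. The bounds in \cite{BR,WBS} assume that planted clique is hard, and they allow broad classes of sampling distributions. Our lower bounds are unconditional. They concern the range $m\gtrsim s^2\log n$, where the relaxation is already informative and other efficient methods are optimal.

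The closest precedent for a fourth-root error is Chatterjee's analysis of the constrained Lasso \cite[Theorem 2.1]{Ch}. For nonsingular designs, he showed that such an error appears whenever the radius exceeds the $\ell_1$ norm of the truth by a fixed amount. Risk that increases with the sample size, and noise covariates that act as a regularizer, are known for minimum-norm interpolation \cite{BHMM,Na,KLS}.

\subsection{Contributions}

We make two contributions. First, we replace the sample size $s^2/\epsilon^4$ by $s^2/\epsilon^2+s/\epsilon^4$, up to logarithms. For every link in the model, each of the two terms is necessary in some dimension. Thus the exponent $4$ cannot be lowered, but it never multiplies $s^2$. It also follows that the first stage alone cannot match the two-stage method at high accuracy.

Second, for the quadratic link and at least polylogarithmic sparsity, we find the risk up to logarithms on both sides of $m\approx n$. The two sides obey different laws, and for $s=n^\alpha$ with $0<\alpha<1/3$ the risk jumps upward by a power of $n$ as $m$ crosses $n$.

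The cause is slack in the constraint. Unless $x$ has $s$ entries of equal magnitude, $xx^T$ does not use its whole $\ell_1$ budget. When $m\gg n$ the solution has rank one, and the spare budget goes into spurious entries of the estimate. When $n\gg m$, high-rank matrices on the noise coordinates compete for that budget and push the Lagrange multiplier up to the noise level. This limits the error off the support and creates a bias on it.

\subsection{Notation}

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_1,\|\cdot\|_\infty$ are entrywise norms. We write $A_{IJ}$ for a submatrix, padded with zeros when convenient, and $P_I$ for a coordinate projection. The map $\soft_\tau$ applies $u\mapsto\operatorname{sgn}(u)(|u|-\tau)_+$ to each coordinate. Throughout, $g\sim N(0,1)$ and
\[
L=\log(mn).
\]
\emph{With high probability} means with probability at least $1-1/(mn)$. Positive constants depend only on the link. The constants $c,C$ may change between lines, while $C_0$ is fixed and is taken large after the other constants in the proofs have been chosen.

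\section{Main results}

We use the same condition on the link as \cite{Tan}.

\begin{assumption}[Link and sample size]\label{ass}
The link satisfies $\mu:=\operatorname{Cov}(g^2,f(g))>0$ and $\|f(g)\|_{\psi_1}<\infty$. Moreover $2\le s\le n$ and $m\ge C_0(s^2L+L^5)$.
\end{assumption}

The estimator is Algorithm 1 of \cite{Tan}. It computes a solution $X$ of
\begin{equation}\label{eq:sdp}
\max\ \ip{\hS,Y}\quad\text{subject to}\quad Y\succeq0,\quad \Tr Y=1,\quad \|Y\|_1\le s,
\end{equation}
and returns a leading unit eigenvector $v$ of $X$. Its error is $\err=\min_\pm\|v\pm x\|_2$. Our results hold for every choice of $X$ and $v$. The signal is always a fixed unit vector with at most $s$ nonzero entries.

\begin{theorem}[Upper bound in every dimension]\label{thm:upper}
Under Assumption \ref{ass}, with high probability,
\[
\err^2\le C\Big(\frac{s^2L}{m}+\sqrt{\frac{sL}{m}}\Big).
\]
\end{theorem}

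Hence $m\ge C(s^2L/\epsilon^2+sL/\epsilon^4+L^5)$ samples suffice for accuracy $\epsilon\le1$. The next two theorems show where each term comes from.

\begin{theorem}[More coordinates than samples]\label{thm:high}
Suppose that Assumption \ref{ass} holds and $n\ge C_0m$.
\begin{enumerate}[(a)]
\item With high probability, $\err^2\le C(s^2L/m+L^2/\sqrt m)$.
\item Let $s\ge C_0L$, $x_1=1/\sqrt2$ and $x_2=\dots=x_s=1/\sqrt{2s-2}$. Then, with high probability, $\err^2\ge cs^2/m$.
\end{enumerate}
\end{theorem}

\begin{theorem}[More samples than coordinates]\label{thm:low}
Suppose that Assumption \ref{ass} holds and $C_0(s+L)\le n\le m/(C_0L)$. With high probability, $X$ has rank one and
\[
\err^2\le C\min\Big\{\frac nm,\ \sqrt{\frac{sL}{m}}\Big\}.
\]
If $\|x\|_1\le0.9\sqrt s$, then on the same event
\[
\err^2\ge c\min\Big\{\frac nm,\ \frac sn+\sqrt{\frac{s}{mL}}\Big\}.
\]
\end{theorem}

The condition $\|x\|_1\le0.9\sqrt s$ is typical. A normalized vector with $s$ Gaussian entries has $\ell_1$ norm close to $\sqrt{2s/\pi}\approx0.8\sqrt s$ when $s$ is large.

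\begin{corollary}[Both terms are necessary]\label{cor:sharp}
Let the link be as in Assumption \ref{ass}. If $s\ge C\log m$ and $m\ge Cs^2\log m$, then there are a dimension $n\le Cm$ and a signal for which, with high probability,
\[
\err^2\ge c\Big(\frac{s^2}m+\sqrt{\frac sm}\Big).
\]
\end{corollary}

\begin{corollary}[More data can hurt]\label{cor:hurt}
Let the link be as in Assumption \ref{ass}, let $n$ be large, and let $s=\lceil n^{1/4}\rceil$. For every signal with $\|x\|_1\le0.9\sqrt s$, each of the following holds with high probability:
\begin{align*}
\err^2&\le Cn^{-1/2}\log^{5/2}n&&\text{when }m=\lfloor n/\log n\rfloor,\\
\err^2&\ge cn^{-3/8}\log^{-3/2}n&&\text{when }m=\lceil n\log^2n\rceil.
\end{align*}
\end{corollary}

For ordinary noiseless phase retrieval, the term $1/\sqrt m$ in Theorem \ref{thm:high}(a) is necessary as well. Let $R=\sup_x\E\,\err^2$, where the supremum is over $s$-sparse unit vectors.

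\begin{theorem}[Risk for the quadratic link]\label{thm:risk}
Let $f(u)=u^2$, suppose that Assumption \ref{ass} holds, and let $s\ge C_0L^4$. If $n\ge C_0m$, then
\[
c\Big(\frac{s^2}{m}+\frac{1}{L^6\sqrt m}\Big)\le R\le C\Big(\frac{s^2L}{m}+\frac{L^2}{\sqrt m}\Big).
\]
If $C_0(s+L)\le n\le m/(C_0L)$, then
\[
c\min\Big\{\frac nm,\sqrt{\frac s{mL}}\Big\}\le R\le C\min\Big\{\frac nm,\sqrt{\frac{sL}m}\Big\}.
\]
\end{theorem}

To read off the exponents, fix $0<\alpha<1$ and $\beta>2\alpha$, and let $s=\lceil n^\alpha\rceil$ and $m=\lceil n^\beta\rceil$. Then $R=n^{-\rho+o(1)}$, where
\[
\rho=\begin{cases}\min\{\beta-2\alpha,\ \beta/2\},&\beta<1,\\ \max\{\beta-1,\ (\beta-\alpha)/2\},&\beta>1.\end{cases}
\]
When $\alpha<1/3$, the exponent $\rho$ drops at $\beta=1$.

Finally, both losses disappear when the constraint has no slack. Flat signals, which are the test case in \cite{AW,KNV}, are estimated at the two-stage rate.

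\begin{proposition}[Flat signals]\label{prop:flat}
Suppose that Assumption \ref{ass} holds and $x$ has exactly $s$ nonzero entries, each equal to $\pm1/\sqrt s$. Then, with high probability, $\err^2\le CsL/m$.
\end{proposition}

\subsection*{Organization of paper and outline of proof strategy}

Section \ref{sec:proofs} derives the results from two ingredients. The first, in Section \ref{sec:opt}, is an identity that each row of $X$ satisfies by optimality. We use it in place of a comparison of objective values, since such a comparison controls all of $X$, including its high-rank part, rather than just $v$. The second ingredient, in Section \ref{sec:conc}, bounds the correlation between $X$ and the noise on any set of rows outside the support. Appendix \ref{app:tail} states the tail inequality that we use. The lower bound of order $1/\sqrt m$ in Theorem \ref{thm:risk} needs a separate construction, which is given in Appendix \ref{app:hard}.

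\section{Proof of the main results}\label{sec:proofs}

Fix a set $S$ that contains the support of $x$ and has $|S|\le s$, and let $N=S^c$. Put
\[
E=\hS-\mu xx^T,\qquad \zeta=(I-xx^T)Ex,\qquad \xi=\zeta_N,\qquad
\eta=C_1\sqrt{L/m},\qquad\delta=1/\sqrt{mL},
\]
where $C_1$ is the constant in Proposition \ref{prop:noise}. We work on the event of that proposition, on which $\|E\|_\infty\le\eta$. By taking $C_0$ large, we may assume that $s\eta$ is as small a constant as we need. Choose the sign of $v$ so that $\ip{v,x}\ge0$, and let $t=1-x^TXx$.

Lemma \ref{lem:mult} provides $\lambda\in[0,\eta]$ and $\nu$ with $|\nu-\mu|\le2s\eta$ such that
\begin{equation}\label{eq:Phi}
\Phi(Y):=\ip{\hS,Y}-\lambda\|Y\|_1-\nu\Tr Y\le0=\Phi(X)\qquad\text{for all }Y\succeq0.
\end{equation}
It also gives the row identity
\begin{equation}\label{eq:row}
\nu X_{jj}+\lambda\|Xe_j\|_1=\mu x_j(Xx)_j+(EX)_{jj},\qquad j=1,\dots,n.
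\end{equation}
If $n\ge C_0m$, we insert the matrix from Proposition \ref{prop:noise}(f) into \eqref{eq:Phi}. Since $\nu\le\mu+c_1$, this gives
\begin{equation}\label{eq:lam}
\lambda\ge c_1/\sqrt m.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $T\subset N$ index the $k$ largest entries of $v_N$ in absolute value, with $T=N$ if $k>|N|$. Write $\beta_k=(k+s^2)L/m$. Summing \eqref{eq:row} over $T$ and applying Proposition \ref{prop:noise}(b), we obtain
\[
\frac\mu2\Tr X_{TT}+\lambda\|X_{TT}\|_1\le C\sqrt{\beta_k\Tr X_{TT}}.
\]
Hence $\Tr X_{TT}\le C\beta_k$, and then $\lambda\|X_{TT}\|_1\le C\beta_k$. By Lemma \ref{lem:vec} we have $X\succeq vv^T/2$, so Lemma \ref{lem:psd}(b) gives
\begin{equation}\label{eq:top}
\|v_T\|_2^2+\lambda\|v_T\|_1^2\le C\beta_k.
\end{equation}
The other entries of $v_N$ are at most $\|v\|_1/k$ in absolute value. Their squares therefore sum to at most $\|v\|_1^2/k\le2s/k$. Taking $k=\lceil\sqrt{sm/L}\rceil$ yields
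\[
\|v_N\|_2^2\le C\big(s^2L/m+\sqrt{sL/m}\big).
\]
Lemma \ref{lem:vec} states that $\err^2\le Cs^2\eta^2+2\|v_N\|_2^2$, which finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:high}]
(a) Let $h_k$ be the $k$-th largest absolute entry of $v_N$. By \eqref{eq:top}, the first $s^2$ of these contribute at most $Cs^2L/m$ to $\|v_N\|_2^2$. For $k>s^2$, \eqref{eq:top} gives $\lambda k^2h_k^2\le CkL/m$. Together with \eqref{eq:lam}, this yields $h_k^2\le CL/(k\sqrt m)$. Sum over $k\le n$ and apply Lemma \ref{lem:vec}.

(b) Let $B=\{2,\dots,s\}$ and $q=(s-1)^{-1/2}\sum_{j\in B}e_j$. Then $x=(e_1+q)/\sqrt2$, and $z=(e_1-q)/\sqrt2$ is a unit vector orthogonal to $x$. Subtracting the rows $j\in B$ of \eqref{eq:row} from the first row gives
\[
\nu(X_{11}-\Tr X_{BB})-\mu z^TXx\ge\lambda\big(\|X_{BB}\|_1-\|Xe_1\|_1\big)-\sum_{j\in S}|(EX)_{jj}|.
\]
We have $X_{11}-\Tr X_{BB}\le X_{11}-q^TXq=2z^TXx$, so the left side is at most $(2\nu-\mu)z^TXx$.

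Lemma \ref{lem:psd}(a) gives $\|Xe_1\|_1\le\sqrt s$. By Lemma \ref{lem:vec}, $\err$ is small enough that $\ip{v,q}\ge1/2$. Hence $\|X_{BB}\|_1\ge\|v_B\|_1^2/2\ge(s-1)/8$. Using \eqref{eq:lam}, Proposition \ref{prop:noise}(c) and $s\ge C_0L$, we get
\[
(2\nu-\mu)z^TXx\ge\frac{cs-Cs^{3/4}L^{1/4}}{\sqrt m}\ge\frac{cs}{2\sqrt m}.
\]
If $\theta\le1$ is the top eigenvalue of $X$, then $z^TXx=\theta\ip{z,v-x}+z^TX(x-v)\le2\err$. Since $0<2\nu-\mu\le2\mu$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Proposition \ref{prop:noise}(d) gives $\|E\|\le\mu/8$. By Lemma \ref{lem:rank}, $X=vv^T$. Write $v=\alpha x+w$ with $w\perp x$. Then $t=\|w\|_2^2$ and $t\le\err^2\le2t$. Optimality implies
\[
0\le v^T\hS v-x^T\hS x\le-\tfrac34\mu t+2|\ip{\zeta,w}|.
\]
We have $|\ip{\zeta,w}|\le C\sqrt{tn/m}$, and also $|\ip{\zeta,w}|=|\ip{\zeta,v}|\le\eta\sqrt s$. This proves the upper bound.

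For the lower bound, set $\tau=\lambda\|v\|_1/\alpha$ and $z=(Ew)_N/\alpha$. By Lemma \ref{lem:vec} we may assume $t\le1/400$, so that $\alpha\ge1/2$ and $\|z\|_2\le C\sqrt t$. The fixed point equation in Lemma \ref{lem:rank}, restricted to $N$, reads
\[
(\nu/\alpha)\,v_N=\soft_\tau(\xi+z).
\]
Soft thresholding is $1$-Lipschitz and $v_N=w_N$, so
\begin{equation}\label{eq:soft}
\|\soft_\tau(\xi)\|_2^2\le Ct.
\end{equation}
If $\lambda=0$, then $\tau=0$, and Proposition \ref{prop:noise}(d) gives $t\ge cn/m$.

If $\lambda>0$, then $\|v\|_1=\sqrt s$ by Lemma \ref{lem:mult}. Consequently
\[
\|v_N\|_1\ge\sqrt s-\|x\|_1-\sqrt{st}\ge\sqrt s/20.
\]
Let $K$ be the number of nonzero entries of $v_N$. By Cauchy--Schwarz, $s\le400Kt$. Since $K\le n$, we get $t\ge cs/n$.

For a second bound on $K$, let $M(\tau)=\#\{j\in N:|\xi_j|>\tau\}$. If $v_j\ne0$, then $|\xi_j|>\tau-\delta$ or $|z_j|>\delta$. By \eqref{eq:soft}, $M(\tau+\delta)\le Ct/\delta^2$. Two applications of Proposition \ref{prop:noise}(e) give
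\[
K\le M(\tau-\delta)+\|z\|_2^2/\delta^2\le C(t/\delta^2+L).
\]
Thus $s\le C(t^2/\delta^2+tL)$. Since $\delta\le1/L$, this implies $t\ge c\delta\sqrt s=c\sqrt{s/(mL)}$.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:sharp} and \ref{cor:hurt}]
For Corollary \ref{cor:sharp}, apply Theorem \ref{thm:high}(b) with $n=\lceil C_0m\rceil$, and Theorem \ref{thm:low} with $n=\lceil\sqrt{sm}\rceil$ and $x=e_1$. The hypotheses force $m$ to be large, $L\le3\log m$ and $\sqrt{sm}\le m^{3/4}$, so both theorems apply. They give the bounds $cs^2/m$ and $c\sqrt{s/m}$, and we keep the larger. For Corollary \ref{cor:hurt}, substitute the first sample size into Theorem \ref{thm:high}(a) and the second into Theorem \ref{thm:low}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
The failure events contribute at most $2/(mn)$ to $R$. Theorems \ref{thm:high} and \ref{thm:low} therefore give everything except $R\ge cL^{-6}/\sqrt m$ in the first case. If $m<C_0s^4L^{11}$, this follows from $R\ge cs^2/m$. Otherwise Proposition \ref{prop:hard} gives $R\ge cL^{-3}/\sqrt m$.
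\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:flat}]
Since $\sqrt s\,x$ is a sign vector on $S$, we have $\|X_{SS}\|_1\ge s(1-t)$. The entries of $X$ outside $S\times S$ thus have total absolute value at most $st$. With $Q=P_S-xx^T$,
\[
X_{SS}-xx^T=-t\,xx^T+QXxx^T+xx^TXQ+QXQ,
\]
where $\Tr(QXQ)\le t$ and $\|QXx\|_2\le\sqrt t$. Also $\|E_{SS}\|\le s\eta$, and $\|(Ex)_S\|_2\le\eta\sqrt s$ by Proposition \ref{prop:noise}(a). Optimality gives
\[
\mu t\le\ip{E,X-xx^T}\le3s\eta t+2\eta\sqrt{st}.
\]
Hence $t\le Cs\eta^2$, and Lemma \ref{lem:vec} gives $\err^2\le4t$.
\end{proof}

\section{Optimality conditions}\label{sec:opt}

This section is deterministic. We assume only that $\|E\|_\infty\le\eta$ and $s\eta\le\mu/100$.

\begin{lemma}[Positive semidefinite matrices]\label{lem:psd}
Let $Y\succeq0$, let $u$ be a vector, and let $I,J$ be index sets.
\begin{enumerate}[(a)]
\item $\|Yu\|_1^2\le\|Y\|_1\,u^TYu$.
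\item If $Y\succeq uu^T$, then $\|Y_{II}\|_1\ge\|u_I\|_1^2$.
\item For every $I\times J$ matrix $A$, we have $\ip{A,Y_{IJ}}^2\le\Tr Y_{II}\cdot\ip{A^TA,Y_{JJ}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply Cauchy--Schwarz to $\sigma^TYu$, where $\sigma=\operatorname{sgn}(Yu)$. For (b), evaluate both quadratic forms at $\operatorname{sgn}(P_Iu)$. For (c), write $Y=UU^T$ and let $U_I$ consist of the rows of $U$ in $I$. Then $\ip{A,Y_{IJ}}=\ip{AU_J,U_I}$, and Cauchy--Schwarz applies again.
\end{proof}

\begin{lemma}[Multipliers]\label{lem:mult}
There are $\lambda\in[0,\eta]$ and $\nu$ with $|\nu-\mu|\le2s\eta$ for which \eqref{eq:Phi} and \eqref{eq:row} hold. If $\lambda>0$, then $\|X\|_1=s$.
\end{lemma}

\begin{proof}
For $\lambda\ge0$, let $\nu(\lambda)$ be the maximum of $\ip{\hS,Y}-\lambda\|Y\|_1$ over $Y\succeq0$ with unit trace. By homogeneity, every maximizer satisfies \eqref{eq:Phi} with $\nu=\nu(\lambda)$. It also satisfies \eqref{eq:row}, as one sees by conjugating it with $I+\varepsilon e_je_j^T$ and differentiating at $\varepsilon=0$.

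The matrix $e_1e_1^T$ satisfies the $\ell_1$ constraint strictly. By strong duality, the value of \eqref{eq:sdp} is the minimum of $D(\lambda)=\lambda s+\nu(\lambda)$. At any minimizer, $X$ attains $\nu(\lambda)$ and $\lambda(\|X\|_1-s)=0$. It remains to find a minimizer in $[0,\eta]$.

Testing with $xx^T$ shows that $\nu(\lambda)\ge\mu-2s\eta>0$ for $\lambda\le\eta$. Let $Y$ attain $\nu(\eta)$. For $j\in N$, its row identity gives
\[
\nu(\eta)Y_{jj}=(EY)_{jj}-\eta\|Ye_j\|_1\le0.
\]
So $Y$ is supported on $S\times S$, and $\|Y\|_1\le s$. For $\lambda\ge\eta$ it follows that
\[
D(\lambda)\ge D(\eta)+(\lambda-\eta)(s-\|Y\|_1)\ge D(\eta).
\]
Hence $D$ has a minimizer in $[0,\eta]$. There, $\nu\le\ip{\hS,X}\le\mu+s\eta$.
\end{proof}

\begin{lemma}[Leading eigenvector]\label{lem:vec}
We have $t\le2s\eta/\mu$, $X\succeq vv^T/2$ and $\|v\|_1^2\le2s$. Furthermore,
\[
\err^2\le4t\qquad\text{and}\qquad\err^2\le Cs^2\eta^2+2\|v_N\|_2^2.
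\]
\end{lemma}

\begin{proof}
As in \cite{Tan}, comparison with $xx^T$ gives $\mu t\le\ip{E,X-xx^T}\le2s\eta$. The top eigenvalue of $X$ therefore satisfies $\theta\ge1-t\ge1/2$, and Lemma \ref{lem:psd}(b) bounds $\|v\|_1$. Moreover
\[
\err^2\le2(1-\ip{v,x}^2)\le4\ip{I-xx^T,X}=4t.
\]

For the last claim, apply \eqref{eq:Phi} to
\[
(I+\varepsilon e_jv^T)X(I+\varepsilon ve_j^T)=X+\varepsilon\theta(e_jv^T+ve_j^T)+O(\varepsilon^2).
\]
Letting $\varepsilon\to0$ from either side gives $|(\hS v-\nu v)_j|\le\lambda\|v\|_1$. Hence
\[
|\nu v_j-\mu\ip{v,x}x_j|\le2\eta\sqrt{2s}.
\]
Squaring and summing over $j\in S$ shows that the squared distance from $v$ to $\R x$ is at most $8s^2\eta^2/\nu^2+\|v_N\|_2^2$. This squared distance equals $1-\ip{v,x}^2$.
\end{proof}

\begin{lemma}[Rank one solutions]\label{lem:rank}
If $\|E\|<\nu$, then $X=vv^T$ and $\nu v=\soft_{\lambda\|v\|_1}(\hS v)$.
\end{lemma}

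\begin{proof}
Let $u=Xx/\sqrt{x^TXx}$ and $Z=X-uu^T$. Then $Z\succeq0$ by Cauchy--Schwarz, and $Zx=0$. Lemma \ref{lem:psd}(b) gives $\|X\|_1\ge\|uu^T\|_1$. Therefore
\[
0=\Phi(X)\le\Phi(uu^T)+\ip{E,Z}-\nu\Tr Z\le(\|E\|-\nu)\Tr Z,
\]
which forces $Z=0$. By \eqref{eq:Phi}, $v$ now maximizes $u\mapsto u^T\hS u-\lambda\|u\|_1^2-\nu\|u\|_2^2$ over $\R^n$. The first order conditions in the directions $\pm e_j$ are the stated equation.
\end{proof}

\section{Concentration of the noise matrix}\label{sec:conc}

This section proves the following proposition. Its main part is (b), which holds uniformly over sets of rows and so applies to a set chosen from $v$.

\begin{proposition}[Noise estimates]\label{prop:noise}
Under Assumption \ref{ass}, there are constants $C_1,c_1$ such that the following hold simultaneously with high probability.
\begin{enumerate}[(a)]
\item $\|E\|_\infty$, $\|Ex\|_\infty$ and $\|\zeta\|_\infty$ are at most $\eta$.
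\item For every $k\ge1$, every $T\subset N$ with $|T|\le k$, and every $Y$ feasible for \eqref{eq:sdp},
\[
\sum_{j\in T}(EY)_{jj}\le\eta\Tr Y_{TT}+C\sqrt{\beta_k\Tr Y_{TT}},\qquad\beta_k=(k+s^2)L/m.
\]
\item If $|S|=s\ge L$, then $\sum_{j\in S}|(EY)_{jj}|\le Cs^{3/4}L^{1/4}/\sqrt m$ for every feasible $Y$.
\item If $C_0(s+L)\le n\le m/(C_0L)$, then $\|E\|\le\mu/8$ and $cn/m\le\|\xi\|_2^2\le\|\zeta\|_2^2\le Cn/m$.
\item The counts $M(\tau)=\#\{j\in N:|\xi_j|>\tau\}$ satisfy $M(\tau-\delta)\le C(M(\tau)+L)$ for all real $\tau$.
\item If $n\ge C_0m$, there is $Y\succeq0$ supported on $N\times N$ with $\|Y\|_1=1$ and
\[
\ip{E,Y}-(\mu+c_1)\Tr Y\ge c_1/\sqrt m.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We choose constants so that each of the finitely many steps below fails with probability $O(e^{-3L})$. The standard Gaussian, Bernstein, Chernoff and net estimates can be found in \cite{Ve}.

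\emph{Part (a) and preliminaries.} Let $g_i=\ip{a_i,x}$, and define
\[
\Gamma=\frac1{m^2}\sum_iy_i^2a_ia_i^T,\qquad\kappa^2=\frac1m\sum_iy_i^2g_i^2.
\]
By \eqref{eq:avg} and a union bound, the entries of $\hS$, $\hS x$ and $m\Gamma$ are within $C\sqrt{L/m}$ of their means. The same holds for $x^T\hS x$, for $\kappa^2$, and for the averages of $y_i$, $(y_i)_+$ and $y_i^2$. Since $\E\hS=\mu xx^T$ by \cite[Lemma 4.1]{Tan}, this proves (a). We also have $c\le\kappa\le C$ and $\max_i|y_i|\le CL$.

The matrix $\E\,m\Gamma=\E f(g)^2\,(I-xx^T)+\E[f(g)^2g^2]\,xx^T$ has bounded operator norm. Let
\[
\mathcal K=\{Y\succeq0:\Tr Y\le1,\ \|Y\|_1\le s\}.
\]
Since $s\sqrt{L/m}\le1$, we conclude that
\begin{equation}\label{eq:Gamma}
\ip{\Gamma,Y}\le C_2/m\qquad\text{for all }Y\in\mathcal K.
\end{equation}
In particular $\|\Gamma_{SS}\|\le C_2/m$. Finally, conditionally on the pairs $(g_i,y_i)$,
\begin{equation}\label{eq:zeta}
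\zeta=\frac1m\sum_iy_ig_i(I-xx^T)a_i\sim N\Big(0,\frac{\kappa^2}m(I-xx^T)\Big).
\end{equation}

\emph{Part (b).} Fix $T\subset N$ with $|T|=k\ge1$. Let $\mathcal K_T$ consist of the matrices $Y_{T^cT^c}$ with $Y\in\mathcal K$, and put
\[
F_T=\sup_{Y\in\mathcal K_T}\|E_{TT^c}Y^{1/2}\|_F.
\]
Condition on the $y_i$ and the vectors $(a_i)_{T^c}$. Then $E_{TT^c}=GW$, where $G$ is a $k\times m$ standard Gaussian matrix and $W$ has the fixed rows $y_i(a_i)_{T^c}^T/m$. Note that $W^TW=\Gamma_{T^cT^c}$. Suppose that $\ip{W^TW,Y}\le C_2/m$ on $\mathcal K_T$. This event is determined by the conditioning, and it is implied by \eqref{eq:Gamma}. On it,
\[
F_T^2\le C_2k/m+s\,\|W^TG^TGW-kW^TW\|_\infty.
\]
The columns of $W$ have squared norm at most $C_2/m$. Each entry of the last matrix is thus a sum of $k$ independent centered variables with $\psi_1$ norm at most $C/m$. By Bernstein's inequality and a union bound over entries, the conditional expectation satisfies
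\[
\E F_T^2\le C(k+s\sqrt{kL}+sL)/m\le C\beta_k.
\]
As a function of $G$, $F_T$ is Lipschitz with constant $\sup_Y\|WY^{1/2}\|_F\le\sqrt{C_2/m}$. Gaussian concentration gives $F_T\le C\sqrt{\beta_k}$ except with conditional probability $e^{-5kL}$. There are at most $n^k$ sets of size $k$, so this bound holds for all $T$ simultaneously.

Now let $Y$ be feasible and $|T|\le k$. Suppose that $I\subset T$ and that $J$ is disjoint from $I$. Since $P_JYP_J\in\mathcal K$, Lemma \ref{lem:psd}(c) gives
\[
\ip{E_{IJ},Y_{IJ}}\le F_I\sqrt{\Tr Y_{II}}\le C\sqrt{\beta_k\Tr Y_{TT}}.
\]
Averaging over all subsets $I$ of $T$, we have the identity
\[
\sum_{j\in T}(EY)_{jj}=\sum_{j\in T}E_{jj}Y_{jj}+\ip{E_{TT^c},Y_{TT^c}}+\frac4{2^{|T|}}\sum_{I\subset T}\ip{E_{I,T\setminus I},Y_{I,T\setminus I}}.
\]
The first term is at most $\eta\Tr Y_{TT}$, and the others have just been bounded.

\emph{Parts (c) and (d).} Let $J\supset S$ be a fixed set of size $d\ge L$, and condition on the pairs $(g_i,y_i)$. For a unit vector $u\perp x$ supported on $J$,
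\[
u^TEu=\frac1m\sum_iy_i(\ip{a_i,u}^2-1),
\]
where the $\ip{a_i,u}$ are independent standard Gaussians. Bernstein's inequality on a $1/4$-net bounds these forms uniformly by $C(\sqrt{d/m}+dL/m)$. By \eqref{eq:zeta}, $\|\zeta_J\|_2^2\le Cd/m$. Also $|x^TEx|\le C\sqrt{L/m}$. Hence
\begin{equation}\label{eq:op}
\|E_{JJ}\|\le C\big(\sqrt{d/m}+dL/m\big).
\end{equation}
Taking $J=\{1,\dots,n\}$ proves the upper bounds in (d). The lower bound is the lower tail of the chi-squared variable $m\|\xi\|_2^2/\kappa^2$, which has $|N|\ge n/2\ge C_0L/2$ degrees of freedom.

For (c), \eqref{eq:op} and $m\ge s^2L\ge sL^2$ give $\|E_{SS}\|\le C\sqrt{s/m}$. Given the $y_i$ and $(a_i)_S$, the columns of $E_{SN}$ are independent $N(0,\Gamma_{SS})$ vectors. Their squared norms are at most $Cs/m$. Conditioning on one column at a time shows that their pairwise inner products are at most $C\sqrt{sL}/m$ in absolute value. For feasible $Y$ this gives
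\[
\ip{E_{SN}^TE_{SN},Y_{NN}}\le Cs\sqrt{sL}/m.
\]
For any diagonal sign matrix $D$, Lemma \ref{lem:psd}(c) now yields
\[
\ip{DE_{SS},Y_{SS}}+\ip{DE_{SN},Y_{SN}}\le\|E_{SS}\|+Cs^{3/4}L^{1/4}/\sqrt m.
\]
Choosing the signs to match those of $(EY)_{jj}$ proves (c).

\emph{Part (e).} By \eqref{eq:zeta}, the $\xi_j$ are conditionally independent $N(0,\kappa^2/m)$ variables. Let $p(\tau)$ be the conditional probability that $|\xi_j|>\tau$. The standard normal hazard rate at $u\ge0$ is at most $u+1$, and $m\eta\delta=C_1$. Hence $p(\tau-2\delta)\le Cp(\tau)$ for $\tau\le\eta+2\delta$. Chernoff's bound gives
\[
\tfrac12|N|p(\tau)-CL\le M(\tau)\le2|N|p(\tau)+CL
\]
at each of the $O(L)$ multiples of $\delta$ in $[-2\delta,\eta+2\delta]$. For $0\le\tau\le\eta+\delta$, enclose $[\tau-\delta,\tau]$ between two such multiples at distance $2\delta$, and use the monotonicity of $M$. For $\tau<0$ the two counts are equal, and for $\tau>\eta+\delta$ both vanish.

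\emph{Part (f).} Let $b_i=(a_i)_N$ and $d=|N|\ge C_0m/2$. These vectors are independent of the $y_i$.

Suppose first that $\P\{f(g)>0\}>0$. We adapt the idea in \cite{KNV} of testing the relaxation against the sample covariance matrix, and take $Y=\sum_{l:\,y_l>0}b_lb_l^T$. We have $d/2\le\|b_l\|_2^2\le2d$ for all $l$. Applying \eqref{eq:avg} conditionally on $b_l$ gives
\[
\Big|\sum_{i\ne l}\omega_i\big(\ip{b_i,b_l}^2-\|b_l\|_2^2\big)\Big|\le Cd\sqrt{mL}\qquad\text{for all }l,
\]
both for $\omega_i=y_i$ and for $\omega_i=1$. Separating the terms $i=l$ from the others, we get
\[
\ip{E,Y}\ge cd^2-Cd\sqrt{mL},\qquad\Tr Y\le2md,\qquad\|Y\|_F^2\le C(md^2+m^2d).
\]
Thus $\ip{E,Y}-(\mu+1)\Tr Y\ge cd^2/2$, while $\|Y\|_1\le d\|Y\|_F\le Cd^2\sqrt m$. Normalizing $Y$ proves the claim.

Suppose instead that $f(g)\le0$ almost surely. Let $Y$ be the projection in $\R^N$ onto the orthogonal complement of $b_1,\dots,b_m$. Then
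\[
\Tr Y\ge d/2,\qquad\|Y\|_1\le d+d\sqrt m,\qquad\ip{E,Y}=-\Big(\frac1m\sum_iy_i\Big)\Tr Y.
\]
Since $-\E f(g)=\mu+\E[|f(g)|g^2]>\mu$, normalizing $Y$ again proves the claim.
\end{proof}

\section{Conclusion and discussion}

The guarantee in \cite{Tan} can be improved by a factor of $s$ at high accuracy, and Corollary \ref{cor:sharp} shows that no further polynomial improvement holds in all dimensions. The dependence on $n$ has an unusual consequence. For $n\approx\sqrt{sm}$ and $x=e_1$, the squared error is of order $\sqrt{s/m}$. Appending $C_0m$ independent Gaussian coordinates to every sampling vector brings Theorem \ref{thm:high}(a) into force. If $s=m^\gamma$ with $0<\gamma<1/3$, this reduces the error by a power of $m$.

Our lower bounds concern the program \eqref{eq:sdp} with radius $s$, and say nothing about other efficient estimators. We have not determined the logarithmic factors. In the window $m/(C_0L)<n<C_0m$ we have no lower bound. The necessity of $1/\sqrt m$ in high dimensions is proved only in expectation and only for the quadratic link. Its proof compares two variances that depend on the link, and it would be interesting to know for which links this term is absent.

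\begin{thebibliography}{99}
\bibitem{AW} A. Amini and M. Wainwright. High-dimensional analysis of semidefinite relaxations for sparse principal components. \emph{Ann. Statist.} 37 (2009).
\bibitem{BHMM} M. Belkin, D. Hsu, S. Ma and S. Mandal. Reconciling modern machine-learning practice and the classical bias--variance trade-off. \emph{PNAS} 116 (2019).
\bibitem{BR} Q. Berthet and P. Rigollet. Computational lower bounds for sparse PCA. arXiv:1304.0828.
\bibitem{Ch} S. Chatterjee. A new perspective on least squares under convex constraint. \emph{Ann. Statist.} 42 (2014).
\bibitem{dEJL} A. d'Aspremont, L. El Ghaoui, M. Jordan and G. Lanckriet. A direct formulation for sparse PCA using semidefinite programming. \emph{SIAM Review} 49 (2007).
\bibitem{KLS} D. Kobak, J. Lomond and B. Sanchez. The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. \emph{JMLR} 21 (2020).
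\bibitem{KNV} R. Krauthgamer, B. Nadler and D. Vilenchik. Do semidefinite relaxations solve sparse PCA up to the information limit? \emph{Ann. Statist.} 43 (2015).
\bibitem{KC} A. Kuchibhotla and A. Chakrabortty. Moving beyond sub-Gaussianity in high-dimensional statistics: applications in covariance estimation and linear regression. \emph{Inf. Inference} 11 (2022).
\bibitem{KSTZ} S. Kumar, P. Sarkar, K. Tian and P. Zhang. Combinatorial sparse PCA beyond the spiked identity model. arXiv:2603.02607.
\bibitem{MW} T. Ma and A. Wigderson. Sum-of-squares lower bounds for sparse PCA. arXiv:1507.06370.
\bibitem{Na} P. Nakkiran. More data can hurt for linear regression: sample-wise double descent. arXiv:1912.07242.
\bibitem{NWL} M. Neykov, Z. Wang and H. Liu. Agnostic estimation for misspecified phase retrieval models. \emph{NIPS} 2016; \emph{JMLR} 21 (2020).
\bibitem{Tan} Y. S. Tan. Sparse phase retrieval via sparse PCA despite model misspecification: a simplified and extended analysis. arXiv:1712.04106.
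\bibitem{Ve} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{VCLR} V. Vu, J. Cho, J. Lei and K. Rohe. Fantope projection and selection: a near-optimal convex relaxation of sparse PCA. \emph{NIPS} 2013.
\bibitem{WBS} T. Wang, Q. Berthet and R. Samworth. Statistical and computational trade-offs in estimation of sparse principal components. \emph{Ann. Statist.} 44 (2016).
\bibitem{YYF} Z. Yang, L. Yang, E. Fang, T. Zhao, Z. Wang and M. Neykov. Misspecified nonconvex statistical optimization for phase retrieval. arXiv:1712.06245.
\end{thebibliography}

\appendix

\section{A tail bound for $\psi_\alpha$ random variables}\label{app:tail}

For $\alpha>0$, let $\|W\|_{\psi_\alpha}=\inf\{K>0:\E\exp(|W/K|^\alpha)\le2\}$. A product of a $\psi_\alpha$ variable and a $\psi_{\alpha'}$ variable is $\psi_{\alpha''}$, where $1/\alpha''=1/\alpha+1/\alpha'$. We use the following consequence of \cite[Theorem 3.1]{KC}.

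\begin{proposition}[Bernstein-type inequality]
Let $0<\alpha\le1$, and let $W_1,\dots,W_m$ be independent with $\|W_i\|_{\psi_\alpha}\le K$. For every $u\ge0$,
\[
\P\Big\{\Big|\sum_i(W_i-\E W_i)\Big|>C_\alpha K\big(\sqrt{mu}+u^{1/\alpha}\big)\Big\}\le2e^{-u}.
\]
\end{proposition}

Every variable averaged in Section \ref{sec:conc} has bounded $\psi_{1/3}$ norm. Taking $u=10L$ and using $m\ge L^5$, we find that, except with probability $2e^{-10L}$,
\begin{equation}\label{eq:avg}
\Big|\frac1m\sum_i(W_i-\E W_i)\Big|\le C\sqrt{L/m}.
\end{equation}

\section{A hard signal of small sparsity}\label{app:hard}

This appendix completes the proof of Theorem \ref{thm:risk}. In high dimensions the multiplier $\lambda$ is almost determined by the noise coordinates, and the entries of $\xi$ are in effect thresholded at $\lambda\|x\|_1$. We choose $\|x\|_1$ so that about $1/\eta$ entries exceed this threshold. A random choice spares us from computing $\lambda$.

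\begin{proposition}[A signal with error $m^{-1/4}$, up to logarithms]\label{prop:hard}
Let $f(u)=u^2$, $n\ge C_0m$, $s\ge C_0L^4$ and $m\ge C_0s^4L^{11}$. There is an $s$-sparse unit vector $x$ such that
\[
\P\big\{\err^2\ge cL^{-3/2}m^{-1/2}\big\}\ge cL^{-3/2}.
\]
\end{proposition}

\begin{proof}
Let $r_0=\eta\sqrt m/c_1$, $s_0=\lceil r_0^2\rceil$ and $S=\{1,\dots,s_0\}$. Then $s_0\le CL\le s/16$. Choose a continuous family of unit vectors $x(r)$ supported on $S$, with $\|x(r)\|_1=r$ for $r\in[1,r_0]$. We draw $r$ uniformly, independently of the $a_i$, and set $x=x(r)$. It suffices to prove the claim on average over $r$.

\emph{Step 1: placing the threshold.} Let $k=\lceil1/\eta\rceil$, so that $L\le k\le\sqrt n$. Let $\tau_0$ be the $k$-th largest of the $|\xi_j|$, and put
\[
\lambda_0=\max\big\{\ip{E,Y}-\mu\Tr Y:\ Y\succeq0\text{ supported on }N\times N,\ \|Y\|_1=1\big\}.
\]
Both are functions of the pairs $(g_i,(a_i)_N)$, whose joint law does not depend on $r$. Hence $(\lambda_0,\tau_0)$ is independent of $r$. We claim that, with probability at least $1/2$,
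\begin{equation}\label{eq:window}
\frac{c_1}{\sqrt m}\le\lambda_0\le\sqrt{\frac{13\log n}m},\qquad\sqrt{\frac{14\log n}m}\le\tau_0\le\eta.
\end{equation}
The first and last inequalities follow from Proposition \ref{prop:noise}(f) and (a). For the other two we use $\E g^4=3$ and $\E g^6=15$. These imply that, with high probability, $m\Gamma_{ll}\le3.1$ for all $l\in N$ and $\kappa^2\ge14.9$.

For distinct $j,l\in N$, the entry $E_{jl}$ is conditionally $N(0,\Gamma_{ll})$ given the $y_i$ and $(a_i)_l$. A union bound shows that all such entries are at most $\sqrt{13\log n/m}$ in absolute value, except with probability $O(n^{2-13/6.2})=o(1)$. Since $E_{jj}\le\mu$, this bounds $\lambda_0$.

By \eqref{eq:zeta}, the number of $j\in N$ with $|\xi_j|>\sqrt{14\log n/m}$ is conditionally binomial. Its mean is at least $cn^{1-14/29.8}/\sqrt{\log n}$, which exceeds $n^{0.52}$ for large $n$. Chernoff's bound shows that this number is at least $k$ with probability $1-o(1)$. This proves the claim.

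On the event \eqref{eq:window}, the values of $r$ satisfying
\begin{equation}\label{eq:r}
\tau_0-3\delta\le\lambda_0r\le\tau_0-2\delta
\end{equation}
form a subinterval of $[1,r_0]$ of length at least $\delta/\eta\ge c/L$. Since $r_0\le C\sqrt L$, the events \eqref{eq:window} and \eqref{eq:r} and the event of Proposition \ref{prop:noise} all hold with probability at least $cL^{-3/2}$. We work on their intersection.

\emph{Step 2: the multiplier is close to $\lambda_0$.} Let $Y$ attain $\lambda_0$. As $\lambda_0>0$, we have $\Tr Y\le\eta/\mu$. Then $\Phi(Y)\le0$ gives $\lambda\ge\lambda_0-2s\eta^2/\mu$.

For the other direction, $\|X\|_1=s$ by \eqref{eq:lam} and Lemma \ref{lem:mult}. Lemma \ref{lem:psd}(a) gives $\sum_{j\in S}\|Xe_j\|_1\le\sqrt{ss_0}$, and so $\|X_{NN}\|_1\ge s/2$. Using $\Phi(X_{SS})\le0$ and $\Tr X_{NN}\le t\le Cs\eta$, we find
\[
0=\Phi(X)\le\Phi(X_{NN})+2\eta\sqrt{ss_0}\le(\lambda_0-\lambda)\|X_{NN}\|_1+Cs^2\eta^2+2\eta\sqrt{ss_0}.
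\]
Combining the two directions,
\[
r|\lambda-\lambda_0|\le Cr_0\eta\big(\sqrt{s_0/s}+s\eta\big)\le C\delta\Big(\frac{L^2}{\sqrt s}+\frac{sL^2}{\sqrt m}\Big)\le\delta.
\]
Hence $\tau:=\lambda r$ lies in $[\tau_0-4\delta,\tau_0-\delta]$. Let $w=\soft_\tau(\xi)$, extended by zero on $S$. Then $\|w\|_2^2\ge k\delta^2$. By Proposition \ref{prop:noise}(e), $w$ has at most $M(\tau_0-4\delta)\le C(M(\tau_0)+L)\le Ck$ nonzero entries. In particular $\eta\|w\|_1^2\le C\|w\|_2^2$.

\emph{Step 3: the truth is suboptimal.} Put $\gamma=-\Phi(xx^T)$. The vectors $x$ and $w$ have disjoint supports, and $\ip{\xi,w}-\tau\|w\|_1=\|w\|_2^2$. For $\varepsilon>0$, \eqref{eq:Phi} therefore gives
\[
0\ge\Phi\big((x+\varepsilon w)(x+\varepsilon w)^T\big)=-\gamma+2\varepsilon\|w\|_2^2+\varepsilon^2\Phi(ww^T).
\]
Also $-\Phi(ww^T)\le\nu\|w\|_2^2+2\eta\|w\|_1^2\le C\|w\|_2^2$. Taking $\varepsilon$ to be a small constant yields
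\begin{equation}\label{eq:gap}
\gamma\ge c\|w\|_2^2.
\end{equation}

\emph{Step 4: the eigenvector accounts for the gap.} Let $b=P_NXx$, $\Pi=xx^T+P_N$ and
\[
X'=\Pi X\Pi=(1-t)xx^T+bx^T+xb^T+X_{NN}.
\]
We first compare $X'$ with $X$. On $S\times S$,
\[
\|X_{SS}-(1-t)xx^T\|_F^2=\|X_{SS}\|_F^2-(1-t)^2\le2t,
\]
so this block of $X-X'$ has $\ell_1$ norm at most $s_0\sqrt{2t}$. On $N\times S$, its $j$-th column is $(Xq_j)_N$, where $q_j=(P_S-xx^T)e_j$. Since $\sum_{j\in S}q_j^TXq_j\le t$, Lemma \ref{lem:psd}(a) bounds the $\ell_1$ norm of this block by $\sqrt{ss_0t}$. Altogether, $\|X-X'\|_1\le4\sqrt{ss_0t}$.

We have $x^TX'x=x^TXx$ and $\Tr X'\le\Tr X$. Hence $0=\Phi(X)\le\Phi(X')+2\eta\|X-X'\|_1$. Moreover
\[
\Phi(X')=-(1-t)\gamma+2\big(\ip{\xi,b_N}-\tau\|b\|_1\big)+\Phi(X_{NN})\le-\gamma/2+2\|w\|_2\|b\|_2.
\]
With \eqref{eq:gap}, this gives
\[
c\|w\|_2^2\le2\|w\|_2\|b\|_2+8\eta\sqrt{ss_0t}.
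\]
The last term is at most $Cs\eta^{3/2}L^{1/2}$, while $\|w\|_2^2\ge k\delta^2\ge c\eta/L^2$. The ratio of the former to the latter is at most $CsL^{11/4}m^{-1/4}\le CC_0^{-1/4}$. We may therefore absorb the last term and conclude that $\|b\|_2\ge c\|w\|_2$.

Finally, $b=\theta P_N(v-x)+P_NX(x-v)$, where $\theta\le1$ is the top eigenvalue of $X$. Thus $\|b\|_2\le2\err$, and
\[
\err^2\ge ck\delta^2\ge cL^{-3/2}m^{-1/2}.\qedhere
\]
\end{proof}

\end{document}
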